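\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\sig}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
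\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Reverse Berry-Esseen theorems]{Reverse Berry-Esseen theorems for weakly dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the rate in the (non-uniform) Berry-Esseen theorem can be improved by a favorable choice of $n$ summands which are bounded by $1$ and whose sum has variance at least $vn$. For independent summands the smallest possible error has exact order $n^{-N}$ when $H_N<1/v<H_{N+1}$, where $H_N$ are the harmonic numbers. For additive functionals of uniformly elliptic inhomogeneous Markov chains the error is again bounded below by a power of $n$, but for a fixed ellipticity constant the best exponent is $\exp\exp(\Theta(1/v))$ as $v\to0$. The lower bounds hold for all large $n$, in $L^p(dx)$ for every $1\leq p\leq\infty$. The matching examples are periodic sequences summed over complete periods, and they satisfy non-uniform estimates with every power. We also prove a polynomial lower bound for time-varying, uniformly H\"older observables on a mixing subshift of finite type with a Gibbs measure, when the variance grows linearly.
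\end{abstract}
\maketitle

\section{Introduction}

\subsection{Berry-Esseen theorems and faster rates}
Let $S_n=Y_1+\dots+Y_n$ with $|Y_j|\leq1$, let $\sig_n^2=\Var(S_n)$, and denote by $F_n$ the distribution function of $(S_n-\bbE[S_n])/\sig_n$. Let $\Phi$ be the standard normal distribution function. Hafouta \cite{H} proved the non-uniform Berry-Esseen estimate
\begin{equation}\label{NU}
|F_n(x)-\Phi(x)|\leq C_s(1+|x|)^{-s}\sig_n^{-1},\qquad s\geq1,
\end{equation}
and its consequences in $L^p(dx)$, for uniformly elliptic inhomogeneous Markov chains, expanding dynamical systems and other weakly dependent processes. For stationary functions of independent innovations, sharp dependence conditions for such estimates were recently found by Jirak \cite{J}.

Lattice valued sums show that $\sig_n^{-1}$ is the right rate in the worst case. Other sums converge faster. If iid summands have a density and their cumulants of orders $3,\dots,R$ vanish, then the error is $O(n^{-(R-1)/2})$, see \cite[Ch.~VI]{Pet} and \cite{Joh}. Unequal weights can give the rate $1/n$ without a density \cite{KS}. For dependent summands, the Edgeworth expansions of \cite{DH,H2} give faster rates provided that the cumulants of $S_n$ are small. These results leave open how many cumulants of a sum of bounded terms can be small at once. For a non-stationary sequence this is not a question about a single summand, since the contributions of different times may cancel.

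In the opposite direction, the closest result known to us is the inequality of Hall and Barbour \cite{HB}, which bounds the error from below for independent summands. It contains the additive term $\sig_n^{-4}\sum_j\Var(Y_j)^2\geq 1/n$, and so it does not detect errors which are much smaller than $1/n$.

\subsection{Main results: reverse Berry-Esseen theorems}
We show that the possible improvement of \eqref{NU} is limited, and that the limit is governed by the variance per summand.

\begin{definition}\label{Def}
Let $\cC$ be a class of sums whose summands are bounded by $1$, let $0<v<1$ and $a>0$.

(i) The pair $(\cC,v)$ obeys the \emph{reverse Berry-Esseen theorem with exponent $a$} if there are $c>0$ and $n_0$ such that every sum $S_n$ in $\cC$ with $n\geq n_0$ and $\sig_n^2\geq vn$ satisfies
$$
\|F_n-\Phi\|_{L^p(dx)}\geq cn^{-a},\qquad 1\leq p\leq\infty.
$$

(ii) The pair $(\cC,v)$ \emph{attains the exponent $a$} if for every large $n$ one can choose a sum $S_n$ in $\cC$ with $\sig_n^2\geq vn$ in such a way that for all $s\geq1$ and $x\in\bbR$,
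$$
|F_n(x)-\Phi(x)|\leq C_s(1+|x|)^{-s}n^{-a},
$$
where $C_s$ does not depend on $n$ and $x$.
\end{definition}

Put $H_N=1+\frac12+\dots+\frac1N$. We prove the following.
\begin{itemize}
\item For independent summands and $H_N<1/v<H_{N+1}$, both (i) and (ii) hold with $a=N$ (Theorem \ref{Ind}). Thus the best rate is $n^{-1}$ for $\frac23<v<1$, it is $n^{-2}$ for $\frac6{11}<v<\frac23$, it is $n^{-3}$ for $\frac{12}{25}<v<\frac6{11}$, and so on. The exponent is of order $e^{1/v}$.
\vskip0.1cm
\item For sums $\sum_jf_j(X_j)$ over one step elliptic Markov chains, (i) holds with $a=e^{C/v}$ (Theorem \ref{MC}). By the previous item this is sharp up to the value of $C$.
\vskip0.1cm
\item For sums $\sum_jf_j(X_j,X_{j+1})$ over uniformly elliptic chains, which is the class considered in \cite{DH,H}, (i) holds with $a=\exp(Ce^{25/v})$. The second exponential cannot be removed: for small $v$, (ii) holds with $a=\exp(e^{1/(4v)})$, even when the $X_j$ are iid (Theorem \ref{MC}).
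\vskip0.1cm
\item For uniformly H\"older observables on a mixing subshift of finite type with a Gibbs measure, linear growth of the variance implies a polynomial lower bound (Theorem \ref{SFT}).
\end{itemize}
Here $C$ depends only on the ellipticity constant. We do not determine the exact rate at the points $v=1/H_N$, nor the best constant between $1/4$ and $25$.

Each of our examples for (ii) is a fixed periodic sequence in which the last incomplete period is replaced by zeros. For the periodic sequence itself, the fast rate therefore holds along the multiples of the period. In the independent case such a restriction is necessary: a single sequence cannot have an exponent larger than $(1+o(1))/(4v)$, as $v\to0$, at all times $n$ (Remark \ref{AllN}).

The lower bounds come from analytic continuation of the logarithmic characteristic function used in \cite{DH,H}. Zero-free regions are a familiar source of \emph{upper} bounds in the CLT, see for instance \cite{MS}. Our use of them is closer to Marcinkiewicz's theorem, by which only normal laws have finitely many non-zero cumulants. The exact result for independent summands rests on the fact that the cumulants of any variable in $[-1,1]$ are averages of the cumulants of $\pm1$ valued variables. The doubly exponential examples are obtained by duality, from counts of consecutive successes in Bernoulli trials.

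\section{Main abstract results}
We write $\gamma_r(S)$ for the $r$-th cumulant of a bounded random variable $S$, that is, the $r$-th derivative of $\ln\bbE[e^{zS}]$ at $z=0$.

\subsection{A lower bound}
\begin{assumption}\label{Z}
For some $v,\del\in(0,1]$ we have $|S_n|\leq n$, $\sig_n^2\geq vn$ and
$$
\bbE[e^{zS_n}]\neq0\quad\text{for all } z\in\bbC \text{ with }\operatorname{dist}(z,[0,6/v])<\del.
$$
\end{assumption}

\begin{remark}
The main assumption of \cite{H} bounds the derivatives of $\ln\bbE[e^{zS_n}]$ for small imaginary $z$. It follows from Assumption \ref{Z}, by \eqref{CumUp} below. Information near the origin alone gives no polynomial lower bound. Indeed, if $S_n$ is a centered normal variable with variance $n$, truncated at $\pm n$, then $\bbE[e^{zS_n}]=e^{nz^2/2}(1+O(e^{-cn}))$ on a small fixed disc, and $F_n-\Phi$ is exponentially small.
\end{remark}

\begin{theorem}\label{Low}
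There is an absolute constant $C$ such that under Assumption \ref{Z}, if $n\geq n_0$, then
$$
\|F_n-\Phi\|_{L^p(dx)}\geq cn^{-a},\qquad a=\exp\Big(\frac{C}{v\del}\Big),\quad 1\leq p\leq\infty.
$$
The constants $c>0$ and $n_0$ depend only on $v$ and $\del$.
\end{theorem}

\subsection{A criterion for fast rates}
Let $X_1,X_2,\dots$ be independent and uniformly distributed on $[0,1]$. Let $\cB$ be the class of sums $\sum_{j=1}^nf_j(X_j,X_{j+1})$ with measurable $|f_j|\leq1$. Let $\cI\subset\cB$ be the class in which each $f_j$ depends only on its first variable. In distribution, $\cI$ consists of all the sums of independent variables with values in $[-1,1]$.

A \emph{block of length $m$} is a sum $T$ with $m$ terms whose last function $f_m$ depends only on its first variable. Blocks which are placed one after another are independent, and together they form a block. For $\cC\in\{\cI,\cB\}$ and $R\geq3$, let $K_R(\cC)\subset\bbR^{R-1}$ be the closure of the set of vectors
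$$
m^{-1}\big(\gamma_2(T),\dots,\gamma_R(T)\big),\qquad m\geq1,\quad T\text{ a block of length $m$ in }\cC.
$$
This set contains $0$. It is convex, since concatenation produces all the rational convex combinations of such vectors.

\begin{theorem}\label{Up}
If $(u,0,\dots,0)\in K_R(\cC)$ and $0<v<\min(u,1)$, then $(\cC,v)$ attains the exponent $(R-1)/2$.
\end{theorem}

\section{Proofs of Theorems \ref{Low} and \ref{Up}}

\subsection{Proof of Theorem \ref{Low}}
The theorem is an immediate consequence of the next two propositions.

\begin{proposition}\label{P1}
Suppose that $\sig_n^2\geq vn$ and $|\gamma_r(S_n)|\leq r!A^rn$ for all $r\geq2$, and let $R\geq3$. There are $C,n_0$, depending only on $v,A,R$, such that for $n\geq n_0$ and $1\leq p\leq\infty$,
\begin{equation}\label{CumDist}
\max_{3\leq r\leq R}n^{-r/2}|\gamma_r(S_n)|\leq C\left(\|F_n-\Phi\|_{L^p(dx)}+n^{-(R-1)/2}\right).
\end{equation}
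In particular, if $\max_{3\leq r\leq R}|\gamma_r(S_n)|\geq bn$ with $b>0$, then $\|F_n-\Phi\|_{L^p(dx)}\geq cn^{-(R-2)/2}$ for $n\geq n_1$, where $c>0$ and $n_1$ depend only on $v,A,R,b$.
\end{proposition}

\begin{proposition}\label{P2}
Under Assumption \ref{Z},
\begin{equation}\label{CumUp}
|\gamma_r(S_n)|\leq4\,r!\,\del^{1-r}n,\qquad r\geq2.
\end{equation}
Moreover, there are $R\leq\exp(C/(v\del))$ and $b>0$, depending only on $v$ and $\del$, such that $\max_{3\leq r\leq R}|\gamma_r(S_n)|\geq bn$. Here $C$ is an absolute constant.
\end{proposition}

\subsection{Proofs of Propositions \ref{P1} and \ref{P2}}
\begin{proof}[Proof of Proposition \ref{P1}]
For large $n$ and $|t|\leq1$ we have
$$
\Lambda_n(t):=\ln\int e^{itx}dF_n(x)+\frac{t^2}2=\sum_{r\geq3}a_rt^r,\qquad
a_r=\frac{i^r\gamma_r(S_n)}{r!\,\sig_n^r},\qquad |a_r|\leq n\Big(\frac{A}{\sqrt{vn}}\Big)^r.
$$
Let $\mu=\max_{3\leq r\leq R}|a_r|$. Then $\mu=O(n^{-1/2})$, and uniformly on $[-1,1]$,
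\begin{equation}\label{Exp}
e^{\Lambda_n(t)}-1=\sum_{r=3}^Ra_rt^r+O\big(\mu^2+n^{-(R-1)/2}\big).
\end{equation}
Since monomials are linearly independent, there are smooth functions $\chi_r$ supported in $(-1,1)$ such that $\int\chi_r(t)t^kdt=\mathbf 1_{\{k=r\}}$ for $3\leq k,r\leq R$. Integration by parts gives
$$
e^{\Lambda_n(t)}-1=-ite^{t^2/2}\int e^{itx}(F_n(x)-\Phi(x))dx.
$$
Hence $\int\chi_r(e^{\Lambda_n}-1)dt$ is the integral of $F_n-\Phi$ against a fixed Schwartz function. By H\"older's inequality it is $O(\|F_n-\Phi\|_{L^p})$, uniformly in $p$. Integrating \eqref{Exp} against each $\chi_r$ we get
$$
\mu\leq C\big(\|F_n-\Phi\|_{L^p}+\mu^2+n^{-(R-1)/2}\big).
$$
For large $n$ the term $C\mu^2$ is at most $\mu/2$. As $\sig_n^2\leq2A^2n$, we obtain \eqref{CumDist}. Under the additional hypothesis its left hand side is at least $bn^{-(R-2)/2}$, which gives the last assertion.
\end{proof}

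\begin{proof}[Proof of Proposition \ref{P2}]
Set $L=6/v$. The function $\Gamma(z)=n^{-1}\ln\bbE[e^{z(S_n-\bbE[S_n])}]$, with $\Gamma(0)=0$, is holomorphic in the $\del$-neighborhood of $[0,L]$. On the real axis it is real and $2$-Lipschitz. Hence for $x\in[0,L]$ and $|z-x|<\del$,
$$
\Re\Gamma(z)\leq\Gamma(\Re z)\leq\Gamma(x)+2\del.
$$
By Carath\'eodory's inequality, the $r$-th Taylor coefficient of $\Gamma$ at $x$ has modulus at most $4\del^{1-r}$ for $r\geq1$. Taking $x=0$ gives \eqref{CumUp}, and in particular $u:=\sig_n^2/n\leq8/\del$. It also follows that $|\Gamma(z)-\Gamma(x)|\leq4\del$ when $|z-x|\leq\del/2$.

Let $E(z)=\Gamma(z)-uz^2/2$. On the closed $\del/2$-neighborhood of $[0,L]$ we have
$$
|E|\leq2L+4+4(L+\tfrac12)^2/\del\leq B:=6L^2/\del,
$$
while $E(L)\leq2L-vL^2/2=-L$. For $x\in[0,L]$ put $m(x)=B^{-1}\max_{|z-x|\leq\del/8}|E(z)|$. Hadamard's three circles theorem, with radii $\del/8$, $\del/4$ and $\del/2$, shows that $m(x')\leq m(x)^{1/2}$ when $|x'-x|\leq\del/8$. Since $m(L)\geq1/B$, after $k=\lceil8L/\del\rceil$ steps we get $m(0)\geq B^{-2^k}$. In particular
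$$
\max_{|z|\leq\del/8}\Big|\sum_{r\geq3}\frac{\gamma_r(S_n)}{n}\frac{z^r}{r!}\Big|=\max_{|z|\leq\del/8}|E(z)|\geq B^{-2^k}.
$$
By \eqref{CumUp} the terms with $r>R$ contribute at most $8^{-R}$. For $R=\lceil2^k\log_8B\rceil+1$ this is at most $\frac18B^{-2^k}$, so the terms with $r\leq R$ contribute at least $\frac78B^{-2^k}$. This gives the constant $b$, and $R\leq\exp(C/(v\del))$.
\end{proof}

\subsection{Proof of Theorem \ref{Up}}
We first claim that there is $\ve_R>0$ with the following property: every vector in $[-\ve_R,\ve_R]^{R-2}$ equals $(\gamma_3(Y),\dots,\gamma_R(Y))$ for some $Y$ which has a density supported in $[-1,1]$.

Take a centered normal law whose variance is so small that its Gauss quadrature formula with $R+1$ nodes has all its nodes in $(-1,1)$. The linear map from weights at these nodes to moments of orders $0,\dots,R$ is invertible, and the normal moments are the image of a strictly positive vector. Both properties persist if the point masses are replaced by uniform laws on short intervals around the nodes. All nearby moment vectors then have positive weights as well. As moments are polynomials in the cumulants, the claim follows.

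Choose an integer $k$, and then $\ve>0$, so that $k(u-\ve)>(k+1)v$ and $k\ve\leq\ve_R$. There is a block $T$ in $\cC$, of some length $m$, with $\gamma_2(T)\geq(u-\ve)m$ and $|\gamma_r(T)|\leq\ve m$ for $3\leq r\leq R$. Take $Y$ as above with $\gamma_r(Y)=-k\gamma_r(T)/m$ for these $r$. Concatenate $k$ copies of $T$ and $m$ copies of $Y$. The result is a block $T^*$ of length $M=(k+1)m$, which has a density and satisfies
$$
\gamma_2(T^*)>vM,\qquad\gamma_3(T^*)=\dots=\gamma_R(T^*)=0.
$$
Let $S_n$ consist of $j=\lfloor n/M\rfloor$ copies of $T^*$ followed by zeros. Then $\sig_n^2\geq vn$ for large $n$.

We now use Osipov's non-uniform Edgeworth expansion \cite[Ch.~VI, \S3]{Pet}. It applies to a normalized sum of $j$ iid variables with a density and a finite moment of integer order $s\geq3$, and it states that the distribution function of the sum equals
$$
\Phi(x)+\sum_{\nu=1}^{s-2}j^{-\nu/2}Q_\nu(x)+(1+|x|)^{-s}o(j^{-(s-2)/2})
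$$
uniformly in $x$. Here $Q_\nu$ is a polynomial times $e^{-x^2/2}$, and it vanishes if the cumulants of orders $3,\dots,\nu+2$ do. For $T^*$ we have $Q_1=\dots=Q_{R-2}=0$, and every $s\geq R+1$ is allowed. This proves the theorem.\qed

\section{Examples: independent summands}

\begin{theorem}\label{Ind}
Let $N\geq1$ and $0<v<1$.

(i) If $v>1/H_{N+1}$, then $(\cI,v)$ obeys the reverse Berry-Esseen theorem with exponent $N$.

(ii) If $v<1/H_N$, then $(\cI,v)$ attains the exponent $N$.

In particular, if $H_N<1/v<H_{N+1}$, then as $n\to\infty$,
$$
\inf\Big\{\sup_x|F_n(x)-\Phi(x)|:\ S_n\in\cI,\ \sig_n^2\geq vn\Big\}\asymp n^{-N}.
$$
\end{theorem}

\subsection{General scheme: linear combinations of cumulants}\label{Sch}
Given real numbers $d_2,\dots,d_R$, a function $\psi$ which is holomorphic near $0$ and a bounded random variable $S$, we write
$$
\cD\psi=\sum_{r=2}^Rd_r\psi^{(r)}(0),\qquad\cD[S]=\sum_{r=2}^Rd_r\gamma_r(S).
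$$
The functional $\cD$ always acts in the variable $z$.

The variable with values $\pm1$ and mean $t=-\tanh h$ has moment generating function $\cosh(z-h)/\cosh h$. Its cumulants $\kappa_r(t)$ therefore satisfy $\kappa_1=t$ and $\kappa_{r+1}=(1-t^2)\kappa_r'$. Since $\kappa_r$ has degree $r$, the polynomials $\kappa_2,\dots,\kappa_R$ form a basis of the polynomials of degree at most $R$ which vanish at $\pm1$. We associate with $\cD$ the functions
$$
\Pi(t)=\sum_{r=2}^Rd_r\kappa_r(t),\qquad g(h)=\cD\ln\cosh(z-h)=\Pi(-\tanh h).
$$
The integral of $\kappa_r/(1-t^2)=\kappa_{r-1}'$ over $[-1,1]$ is $2$ for $r=2$ and $0$ for $r\geq3$. Hence
\begin{equation}\label{d2}
\int_\bbR g(h)dh=\int_{-1}^1\frac{\Pi(t)}{1-t^2}dt=2d_2.
\end{equation}
The next lemma is a form of the classical Schwarz formula for a strip.

\begin{lemma}\label{Strip}
Let $\psi$ be holomorphic in a neighborhood of the strip $|\Im z|\leq\pi/2$ and real on $\bbR$, and suppose that $\psi'(z)=O(e^{|z|})$ in the strip. Then
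$$
\cD\psi=\frac1\pi\int_\bbR g(h)\,\Im\psi'(h+i\pi/2)\,dh.
$$
\end{lemma}
\begin{proof}
For $z$ near $0$, integrate $\psi'(\zeta)/\sinh^2(\zeta-z)$ over the boundary of the strip. The only pole is at $\zeta=z$, and $\sinh^2(h\pm i\pi/2-z)=-\cosh^2(z-h)$. Since $\psi'(\bar\zeta)=\overline{\psi'(\zeta)}$, we get
$$
\psi''(z)=\frac1\pi\int_\bbR\sech^2(z-h)\,\Im\psi'(h+i\pi/2)\,dh.
$$
Now differentiate at $z=0$ and use that $(\ln\cosh)''=\sech^2$.
\end{proof}

\begin{proposition}\label{Two}
If $|Y|\leq1$, then $\cD[Y]\leq\max_{[-1,1]}\Pi$.
\end{proposition}
\begin{proof}
By continuity we may assume that $Y$ takes finitely many values, all in $(-1,1)$. Let $M(z)=\bbE[e^{zY}]$. In the strip $|\Im z|\leq\pi/2$ we have $\Re M(z)\geq cM(\Re z)$ with $c>0$, and $|M'(z)|\leq M(\Re z)$. So Lemma \ref{Strip} applies to $\psi=\ln M$. If $Y'$ is an independent copy of $Y$ and $z=h+i\pi/2$, then
$$
|M(z)|^2\,\Im\psi'(z)=\Im\big(M'(z)\overline{M(z)}\big)=\frac12\,\bbE\Big[(Y-Y')\sin\Big(\frac\pi2(Y-Y')\Big)e^{h(Y+Y')}\Big]\geq0.
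$$
Also, $\Im\psi'(h+i\pi/2)$ is the derivative in $h$ of $\arg M(h+i\pi/2)\in(-\pi/2,\pi/2)$. Thus $\frac1\pi\Im\psi'(h+i\pi/2)dh$ is a positive measure of mass at most $1$. Since $\max\Pi\geq\Pi(1)=0$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{Ind}}
What remains is a moment problem of Chebyshev--Markov type, and as usual it is solved by Gauss quadrature. Let $P_k$ be the Legendre polynomials, so that $P_k(\pm1)=(\pm1)^k$ and $|P_k|\leq1$ on $[-1,1]$ (see \cite{Sz}). The Christoffel--Darboux formula reads
$$
k\,\frac{P_{k-1}(t)-P_k(t)}{1-t}=\sum_{j<k}(2j+1)P_j(t),
$$
and so $\int_{-1}^1\frac{P_{k-1}-P_k}{1-t}dt=2/k$. Using that $P_N^2$ is even, and then that $P_N$ is orthogonal to the polynomial $(1-P_N)/(1-t)$, we get
\begin{equation}\label{Leg}
\int_{-1}^1\frac{1-P_N^2}{1-t^2}dt=\int_{-1}^1\frac{1-P_N^2}{1-t}dt=\int_{-1}^1\frac{1-P_N}{1-t}dt=2H_N.
\end{equation}

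To prove (i), take $R=2N+2$ and choose $\cD$ so that $\Pi=1-P_{N+1}^2\leq1$. By \eqref{d2} and \eqref{Leg} we have $d_2=H_{N+1}$. Applying Proposition \ref{Two} to each summand gives
$$
H_{N+1}\sig_n^2+\sum_{r=3}^{2N+2}d_r\gamma_r(S_n)\leq n.
$$
If $\sig_n^2\geq vn$ and $vH_{N+1}>1$, then $\max_{3\leq r\leq R}|\gamma_r(S_n)|\geq bn$ with $b=b(v,N)>0$. Since $\Re\,\bbE[e^{zY_j}]>0$ for $|\Im z|<\pi/2$, Assumption \ref{Z} holds with $\del=1$, and hence so does \eqref{CumUp}. Proposition \ref{P1} now gives the exponent $(R-2)/2=N$.

To prove (ii), take $R=2N+1$. Let $t_1,\dots,t_N$ be the zeros of $P_N$ and let $w_i>0$ be the Gauss--Legendre weights. Then $\sum_iw_if(t_i)=\int_{-1}^1f(t)dt$ for polynomials $f$ of degree at most $2N-1$. Put
$$
\pi_i=\frac{w_i}{2H_N(1-t_i^2)}.
$$
The choice $f=(1-P_N^2)/(1-t^2)$ and \eqref{Leg} show that $\sum_i\pi_i=1$. The choice $f=\kappa_r/(1-t^2)$ shows that $\sum_i\pi_i\kappa_r(t_i)$ equals $1/H_N$ for $r=2$, and $0$ for $3\leq r\leq R$. By convexity $(1/H_N,0,\dots,0)\in K_R(\cI)$, and Theorem \ref{Up} gives the exponent $(R-1)/2=N$.\qed

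\begin{remark}\label{AllN}
Let $(Y_j)$ be one independent sequence with $|Y_j|\leq1$, and let $N\geq2$. Suppose that $\sig_n^2\geq vn$ and $\sup_x|F_n(x)-\Phi(x)|\leq Cn^{-N}$ for \emph{all} large $n$. By \eqref{CumDist} with $R=2N+1$ we have $\gamma_r(S_n)\to0$, and hence $\gamma_r(Y_n)\to0$, for $3\leq r\leq2N-1$. Some subsequence of $(Y_n)$ thus converges in law to a variable $Y$ in $[-1,1]$ which shares its first $2N-1$ moments with a normal law of variance at least $v$. The $N$ Gauss quadrature nodes determined by these moments lie in the convex hull of the support of $Y$. Therefore $vx_N^2\leq1$, where $x_N\sim2\sqrt N$ is the largest node for the standard normal law \cite[\S6.32]{Sz}. So $N\leq(1+o(1))/(4v)$ as $v\to0$. This applies in particular to iid summands. The exponential growth in Theorem \ref{Ind} is due to cancellations between different times.
\end{remark}

\section{Examples: inhomogeneous Markov chains and dynamical systems}

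\subsection{Uniformly elliptic Markov chains}
Let $(X_j)_{j\geq1}$ be a Markov chain on measurable spaces $\cX_j$, with an arbitrary initial law $\mu_1$. Suppose that the $j$-th transition has a density $p_j(x,y)$ with respect to a probability measure $\fm_{j+1}$ on $\cX_{j+1}$. Fix $\ve_0\in(0,1]$. Let $\cM_2$ be the class of sums $S_n=\sum_{j=1}^nf_j(X_j,X_{j+1})$ with $|f_j|\leq1$, over chains which satisfy the ellipticity conditions of \cite{DH,H}:
$$
p_j(x,y)\leq1/\ve_0,\qquad\int p_j(x,y)p_{j+1}(y,x')\,d\fm_{j+1}(y)\geq\ve_0\qquad\text{for all }j,x,y,x'.
$$
Let $\cM_1\subset\cM_2$ be the class in which, in addition, $p_j\geq\ve_0$ and $f_j$ depends only on its first variable. Taking $p_j=1$ we see that $\cI\subset\cM_1$ and $\cB\subset\cM_2$.

\begin{theorem}\label{MC}
There are absolute constants $C,v_0>0$ such that the following holds for $0<v<1$.

(i) $(\cM_1,v)$ obeys the reverse Berry-Esseen theorem with exponent $\exp(C\ve_0^{-2}/v)$.

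(ii) $(\cM_2,v)$ obeys the reverse Berry-Esseen theorem with exponent $\exp(C\ve_0^{-2}e^{25/v})$.

(iii) If $v\leq v_0$, then $(\cB,v)$, and hence $(\cM_2,v)$, attains the exponent $\exp(e^{1/(4v)})$.
\end{theorem}

We deduce the theorem from two propositions, which are proved in Sections \ref{SecZ} and \ref{SecD}.

\begin{proposition}\label{P3}
Let $s,t\in\bbR$. Set $\theta=\ve_0^2$ for the class $\cM_1$, and $\theta=\ve_0^2e^{-4|s|}$ for the class $\cM_2$. If $|t|\leq\theta/12$, then $\bbE[e^{(s+it)S_n}]\neq0$.
\end{proposition}

\begin{proposition}\label{P4}
There are absolute constants $C_0,R_0$ with the following property. Let $R\geq R_0$, and let $\cD$ be as in Section \ref{Sch}. If $\cD[T]\leq m$ for every $m$ and every block $T$ of length $m$ in $\cB$, then
$$
d_2\leq3\ln\ln R+C_0.
$$
\end{proposition}

For comparison, if the hypothesis is imposed only on blocks in $\cI$, then $d_2$ can be as large as $H_{\lfloor R/2\rfloor}\sim\ln R$, by the proof of Theorem \ref{Ind}.

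\begin{proof}[Proof of Theorem \ref{MC} relying on Propositions \ref{P3} and \ref{P4}]
Let $\sig_n^2\geq vn$. By Proposition \ref{P3}, Assumption \ref{Z} holds with $\del=\ve_0^2/12$ in $\cM_1$, and with $\del=\ve_0^2e^{-4-24/v}/12$ in $\cM_2$. Theorem \ref{Low} gives (i) and (ii).

For (iii), let $R\geq R_0$ and $u=1/(3\ln\ln R+C_0)$. Recall that $K_R(\cB)$ is closed and convex and contains $0$. If it did not contain $(u,0,\dots,0)$, some linear functional $(d_2,\dots,d_R)$ would be at most $1$ on $K_R(\cB)$ and satisfy $d_2u>1$. This contradicts Proposition \ref{P4}, so $(u,0,\dots,0)\in K_R(\cB)$. Now take $R=2\lceil\exp(e^{1/(4v)})\rceil+1$. Then $1/u=3/(4v)+O(1)$, so that $v<u$ when $v$ is small, and Theorem \ref{Up} applies.
\end{proof}

\subsection{Proof of Proposition \ref{P3}}\label{SecZ}
We use an invariant complex cone, in the spirit of \cite{Rugh}. Let $z=s+it$. We can write
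$$
\bbE[e^{zS_n}]=\mu_1(K_1^z\cdots K_m^z\mathbf 1)
$$
with integral operators $K_i^z$ defined as follows. In $\cM_1$ their kernels are $e^{zf_j(x)}p_j(x,y)$. In $\cM_2$ we may assume that $n$ is even, by adding a zero summand, and the kernels are
$$
\int e^{z(f_j(x,x')+f_{j+1}(x',y))}p_j(x,x')p_{j+1}(x',y)\,d\fm_{j+1}(x'),\qquad j\text{ odd}.
$$
In both cases each kernel $K^z$ satisfies
$$
|K^z(x,y)-K^s(x,y)|\leq2|t|K^s(x,y),\qquad\theta b(x)\leq K^s(x,y)\leq b(x),
$$
where $b(x)=e^{sf_j(x)}/\ve_0$ in the first case and $b(x)=e^{2|s|}/\ve_0$ in the second.

Call a function \emph{good} if it has the form $c\,u\,(1+\phi)$, where $c\in\bbC\setminus\{0\}$, the function $u$ is positive and bounded, and $|\phi|\leq1/2$. The function $\mathbf 1$ is good, and a good function has non-zero integral with respect to any probability measure. It is thus enough to show that $K^z$ preserves good functions.

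Let $\fm$ be the reference measure of $K^z$. The probability measures $\nu_x(dy)=K^s(x,y)u(y)\fm(dy)/K^su(x)$ and $\nu(dy)=u(y)\fm(dy)/\fm(u)$ satisfy $\nu_x\geq\theta\nu$. Therefore
$$
\frac{K^z(u(1+\phi))(x)}{K^su(x)}=1+\theta\nu(\phi)+\phi_1(x),\qquad|\phi_1|\leq\frac{1-\theta}2+3|t|\leq\frac12\Big(1-\frac\theta2\Big).
$$
Since $|1+\theta\nu(\phi)|\geq1-\theta/2$, the function $K^z(u(1+\phi))$ is good.\qed

\subsection{Proof of Proposition \ref{P4}}\label{SecD}
Throughout this section $\cD$ satisfies the hypothesis of the proposition, $\la=\ln R$, and $C$ denotes absolute constants. Blocks of length one show that $g\leq1$. By \eqref{d2} it is then enough to prove that $g(h)$ is negligible for $|h|>3\ln\la$. We may assume that $d_2\geq0$.

We will construct two blocks whose moment generating functions differ by a single explicit factor, and bound $\cD$ on the logarithm of that factor. A change of variables turns this logarithm into a convolution kernel, which we then invert.

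\subsubsection{Two inequalities for polynomials}
\begin{lemma}\label{OneSided}
Let $P$ be a real polynomial of degree at most $2R$, with $P(\pm1)=0$ and $P\leq A$ on $[-1,1]$. Then
$$
\int_{-1}^1\frac{|P(t)|}{1-t^2}dt\leq4A\ln(32R^2)-2\int_{-1}^1\frac{P(t)}{1-t^2}dt.
$$
\end{lemma}
\begin{proof}
Let $f=P/(1-t^2)$ and $d=2R$. Expanding $f$ in Legendre polynomials gives $\|f\|_\infty\leq\frac12d^2\|f\|_1$ on $[-1,1]$. So the set $\{1-|t|<1/(4d^2)\}$ carries at most a quarter of $\|f\|_1$. On its complement the integral of $1/(1-t^2)$ is at most $\ln(8d^2)$. Hence
$$
\|f\|_1=2\int f^+-\int f\leq2A\ln(8d^2)+\tfrac12\|f\|_1-\int f,
$$
and the lemma follows.
\end{proof}
Applied to $\Pi$, the lemma and \eqref{d2} give
\begin{equation}\label{gL1}
0\leq2d_2\leq\|g\|_{L^1(\bbR)}\leq C\la.
\end{equation}

The next lemma is a version of the Markov--Bernstein inequality for the weight $e^{-|y|}$, see \cite{NT}. We include a proof.
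\begin{lemma}\label{MB}
Let $Q$ be a polynomial of degree at most $d$, where $d\geq1$, such that $|Q(y)|\leq Ae^{\al|y|}$ on $\bbR$ for some $A,\al>0$. Then
$$
|Q^{(j)}(0)|\leq eA\big(e\al(\ln d+4)\big)^j,\qquad j\geq0.
$$
\end{lemma}
\begin{proof}
By scaling we may take $A=\al=1$. Chebyshev's bound for the growth of a polynomial outside $[-d,d]$ gives $|Q(y)|\leq(2e|y|/d)^d$ for real $y$ with $|y|\geq d$. In the upper and lower half planes $\ln|Q|$ is majorized by its Poisson integral. So for real $s\neq0$,
$$
\ln|Q(is)|\leq\frac{2|s|}\pi\left(\int_0^1\frac{dy}{y^2+s^2}+\int_1^d\frac{dy}y+\int_d^\infty\frac{d\cdot\ln(2ey/d)}{y^2}\,dy\right)\leq1+(\ln d+3)|s|.
$$
The maximum principle in each quadrant now gives
$$
|Q(\zeta)|\leq\exp\big(1+|\Re\zeta|+(\ln d+3)|\Im\zeta|\big)\leq\exp\big(1+(\ln d+4)|\zeta|\big).
$$
For $j\geq1$, apply Cauchy's estimate on the circle of radius $j/(\ln d+4)$ and use that $j!\leq j^j$.
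\end{proof}

\subsubsection{Two blocks which differ by one factor}
For $q\in[0,1]$ and $0<c<1$ put
$$
\tau=1-q+qe^z,\qquad\rho=q(1-q)(e^z-1),\qquad Z_c=\tau^2-4c\rho.
$$
Let $\ell\geq5$ be an odd integer, and set $\al=\pi/\ell$ and $c_k=\cos^2(k\al)$.

\begin{lemma}\label{Blocks}
For every $q\in[0,1]$ there are blocks $T_1,T_2$ in $\cB$, of lengths $\ell-1$ and $\ell-3$, such that
$$
\bbE[e^{zT_i}]=\prod_{k=i}^{(\ell-1)/2}Z_{c_k},\qquad i=1,2.
$$
\end{lemma}
The first formula is a variant of the classical factorization of the partition function of the Ising chain \cite{LY}. The second uses Christoffel's transformation of orthogonal polynomials \cite[\S2.5]{Sz}.
\begin{proof}
Let $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_{m-1}$ be independent $\{0,1\}$ valued variables with $\bbE[\xi_j]=q$ and $\bbE[\eta_j]=\beta_j$. We can realize $(\xi_j,\eta_j)$ as a function of $X_j$. Then
$$
T=\sum_{j=1}^{m-1}\xi_j\big(1-\eta_j(1-\xi_{j+1})\big)+\xi_m
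$$
is a block of length $m$ with summands in $\{0,1\}$, and
$$
e^{zT}=\prod_{j=1}^me^{z\xi_j}\prod_{j=1}^{m-1}\Big(1-(1-e^{-z})\eta_j\xi_j(1-\xi_{j+1})\Big).
$$
Expand the second product. Terms with two adjacent indices vanish, because $(1-\xi_{j+1})\xi_{j+1}=0$. So, summing over the sets $J\subset\{1,\dots,m-1\}$ without adjacent elements,
$$
\bbE[e^{zT}]=\sum_J\tau^{m-2|J|}\prod_{j\in J}(-\beta_j\rho)=\rho^{m/2}V_m(\tau/\sqrt\rho),
$$
where $V_0=1$, $V_1=t$ and $V_{j+1}=tV_j-\beta_jV_{j-1}$, and the right hand side is understood as a polynomial in $\tau$ and $\rho$.

If all $\beta_j=1$, then $V_j$ is the Chebyshev polynomial $U_j$, given by $U_j(2\cos y)=\sin((j+1)y)/\sin y$. Since
$$
U_{\ell-1}(t)=\prod_{k=1}^{(\ell-1)/2}(t^2-4c_k),
$$
the choice $m=\ell-1$ gives $T_1$.

For $T_2$ take $m=\ell-3$, and put $s_j=\sin(j\al)$ and $\omega_j=s_{j+3}/s_{j+1}$ for $0\leq j\leq m$. The identity $s_{j+1}s_{j+2}-s_js_{j+3}=s_1s_2$ shows that for $1\leq j\leq m-1$,
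$$
\beta_j:=\frac{\omega_j}{\omega_{j-1}}=1-\frac{s_1s_2}{s_{j+1}s_{j+2}}=1-\omega_j+\omega_{j+1}\in(0,1).
$$
For the same $j$, the polynomials $W_j=U_{j+2}-\omega_jU_j$ satisfy
$$
tW_j-W_{j+1}=(1-\omega_j+\omega_{j+1})U_{j+1}-\omega_jU_{j-1}=\beta_jW_{j-1}.
$$
Since $\omega_0=4c_1-1$ and $\omega_1=4c_1-2$, we have $W_0=t^2-4c_1$ and $W_1=tW_0$. Hence $W_j=(t^2-4c_1)V_j$ for $j\leq m$. Finally $\omega_m=0$, and so $(t^2-4c_1)V_m=U_{\ell-1}$.
\end{proof}

\subsubsection{An integral bound for the single factor}
From now on $q=1/(1+e^h)$ with $h\in\bbR$. Define $G_c(h)=\cD\ln Z_c$.

\begin{lemma}\label{GL1}
We have $\|G_{c_1}\|_{L^1(\bbR)}\leq C\ell\la$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{Mean}
\Big|\int_\bbR G_c(h)dh\Big|\leq C\la,\qquad0<c<1.
\end{equation}
Since $4q(1-q)e^z/\tau^2=\sech^2\frac{h-z}2$, we have
$$
\ln Z_c=2\ln\tau+\ln\Big(1-c(1-e^{-z})\sech^2\frac{h-z}2\Big).
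$$
The second derivative in $z$ of the first term is $\frac12\sech^2\frac{h-z}2$, whose integral in $h$ is $2$. This derivative and the second term are $O(e^{-|h|})$, uniformly for small complex $z$. So we may interchange $\cD$ with the integral, and we get
$$
\int_\bbR G_c(h)dh=2d_2+\cD\Theta,\qquad\Theta(z)=\int_\bbR\ln\Big(1-c(1-e^{-z})\sech^2\frac y2\Big)dy.
$$
The function $\Theta$ is holomorphic for $|\Im z|<\pi$ and real on $\bbR$. With $A(y)=\cosh^2(y/2)-c>0$,
$$
\Theta'(z)=-\int_\bbR\frac{ce^{-z}}{A(y)+ce^{-z}}dy.
$$
For $|\Im z|\leq\pi/2$ we have $\Re e^{-z}\geq0$, and therefore $\Theta'(z)=O(e^{|z|})$. Moreover, with $b=ce^{-h}$,
$$
0\leq\Im\Theta'(h+i\pi/2)=\int_\bbR\frac{bA(y)}{A(y)^2+b^2}dy\leq C.
$$
Indeed, the integrand is at most $\min(A/b,b/A)\leq1$, and $A(y)\asymp e^{|y|}$ for $|y|\geq1$, uniformly in $c$. Lemma \ref{Strip} and \eqref{gL1} now give \eqref{Mean}.

Next, $Z_c$ is a quadratic polynomial in $q$ which equals $1$ at $z=0$. For $q=0$ and $q=1$ it equals $1$ and $e^{2z}$, respectively. Hence $G_c$ is a polynomial of degree at most $2R$ in $t=1-2q=\tanh(h/2)$, which vanishes at $t=\pm1$. By Lemma \ref{Blocks} the same is true for
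$$
\cD[T_i]=\sum_{k=i}^{(\ell-1)/2}G_{c_k}(h),\qquad i=1,2.
$$
These two functions are bounded above by $\ell$, by the hypothesis on $\cD$. By \eqref{Mean} their integrals in $h$ have modulus at most $C\ell\la$. As $dh=2dt/(1-t^2)$, Lemma \ref{OneSided} shows that their $L^1(dh)$ norms are at most $C\ell\la$. Their difference is $G_{c_1}$.
\end{proof}

\subsubsection{Inverting the kernel}
We now let $\ell$ be the smallest odd integer such that $e\al(\ln(2R)+4)\leq1/2$. Then $\ell\asymp\la$. For $\zeta$ near $0$ define $z(\zeta)$ by $z(0)=0$ and
\begin{equation}\label{zeta}
e^{z(\zeta)}=1+\frac{\sinh^2\zeta}{\sin^2\al}.
\end{equation}

\begin{lemma}\label{Disc}
Let $\psi$ be holomorphic near $0$, and suppose that $\psi(z(\zeta))$ extends to a function $\Psi$ which is holomorphic in a neighborhood of the disc $|\zeta|\leq1$. Then $|\cD\psi|\leq C\la^2\max_{|\zeta|\leq1}|\Psi(\zeta)|$.
\end{lemma}
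\begin{proof}
Near the origin, $z$ is a holomorphic function of $\zeta^2$ with non-zero derivative. Since $\cD$ has order at most $R$ and annihilates constants, there are numbers $a_1,\dots,a_R$ such that for every $\psi$ which is holomorphic near $0$,
\begin{equation}\label{NewD}
\cD\psi=\sum_{r=1}^Ra_r\,\frac{d^{2r}}{d\zeta^{2r}}\psi(z(\zeta))\Big|_{\zeta=0}.
\end{equation}

For real $x\neq0$ define $h=h(x)$ by $e^h=\sinh^2x/\sin^2\al$. We have $Z_{c_1}=q^2\big((e^h+e^z)^2-4c_1e^h(e^z-1)\big)$. Writing $A=\sinh^2x$ and $B=\sinh^2\zeta$, we get
\begin{align*}
q^{-2}\sin^4\al\cdot Z_{c_1}&=(A+B+\sin^2\al)^2-4AB\cos^2\al\\
&=\big(\sinh^2(x-\zeta)+\sin^2\al\big)\big(\sinh^2(x+\zeta)+\sin^2\al\big).
\end{align*}
The last equality holds because the two numbers $\sinh^2(x\pm\zeta)$ have product $(A-B)^2$ and sum $2A+2B+4AB$. Let $k(x)=\ln(\sinh^2x+\sin^2\al)$. Up to a term which does not depend on $\zeta$, we thus have $\ln Z_{c_1}=k(x-\zeta)+k(x+\zeta)$. By \eqref{NewD},
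\begin{equation}\label{Conv}
G_{c_1}(h(x))=2\sum_{r=1}^Ra_rk^{(2r)}(x).
\end{equation}
The map $x\mapsto h(x)$ sends each half line onto $\bbR$, and $|h'(x)|=2|\coth x|\geq2$. So by Lemma \ref{GL1} the $L^1(dx)$ norm of \eqref{Conv} is at most $C\la^2$.

The function $k''(x)=-\sinh^{-2}(x+i\al)-\sinh^{-2}(x-i\al)$ is even, has period $i\pi$, and decays exponentially together with its derivatives. Taking residues at $i\al$ and $i(\pi-\al)$, we find that for real $y\neq0$,
$$
\int_\bbR e^{ixy}k''(x)dx=2\pi|y|\,\frac{e^{-\al|y|}+e^{-(\pi-\al)|y|}}{1-e^{-\pi|y|}}\geq2e^{-\al|y|}.
$$
Taking the Fourier transform of \eqref{Conv}, we conclude that the polynomial $Q(y)=\sum_{r=1}^Ra_r(iy)^{2r-2}$ satisfies $|Q(y)|\leq C\la^2e^{\al|y|}$ on $\bbR$. By Lemma \ref{MB} with $d=2R$ and the choice of $\ell$,
$$
(2r-2)!\,|a_r|\leq C\la^24^{-r}.
$$
Since $|\Psi^{(2r)}(0)|\leq(2r)!\max_{|\zeta|\leq1}|\Psi|$ and $\sum_rr^24^{-r}<\infty$, the lemma follows from \eqref{NewD}.
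\end{proof}

\subsubsection{Completing the proof of Proposition \ref{P4}}
The function $\psi(z)=\ln(1+e^{2z-2h})$ differs from $\ln\cosh(z-h)$ by an affine function of $z$, and so $\cD\psi=g(h)$. For $|\zeta|\leq1$ the right hand side of \eqref{zeta} has modulus at most $\ell^2$, because $\sin\al\geq2/\ell$. If $h\geq3\ln\la$ and $R$ is large, then $\ell^4e^{-2h}\leq1/2$. Hence Lemma \ref{Disc} applies with $|\Psi|\leq2\ell^4e^{-2h}$, and
$$
|g(h)|\leq C\la^6e^{-2h},\qquad h\geq3\ln\la.
$$
If $T$ is a block then so is $-T$. Therefore the functional with coefficients $(-1)^rd_r$ satisfies the same hypotheses as $\cD$. Its associated function is $g(-h)$, and so the last estimate holds also for $g(-h)$. Using \eqref{d2} and $g\leq1$ we conclude that
$$
2d_2=\int_\bbR g(h)dh\leq6\ln\la+C\la^6\int_{3\ln\la}^\infty e^{-2h}dh\leq6\ln\ln R+C.
$$
This proves Proposition \ref{P4}, and with it Theorem \ref{MC}.\qed

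\subsection{Subshifts of finite type with time-varying observables}
Let $T$ be a topologically mixing one sided subshift of finite type, and let $\mu$ be the invariant Gibbs measure of a H\"older potential. Let $f_j$ be real functions with $|f_j|\leq1$ whose H\"older norms, for a common exponent, are uniformly bounded. We consider $S_n=\sum_{j=0}^{n-1}f_j\circ T^j$ under $\mu$.

\begin{theorem}\label{SFT}
If $\liminf_n\sig_n^2/n>0$, then there is $a<\infty$ such that $\|F_n-\Phi\|_{L^p(dx)}\geq n^{-a}$ for all large $n$ and all $1\leq p\leq\infty$.
\end{theorem}
\begin{proof}
Let $\cL$ be the transfer operator of $T$ with respect to $\mu$, and let $\cL_j^zu=\cL(e^{zf_j}u)$. Then $\bbE[e^{zS_n}]=\mu(\cL_{n-1}^z\cdots\cL_0^z\mathbf 1)$. Fix $s\in\bbR$. The operators $\cL_j^s$ have real potentials with uniformly bounded H\"older norms, so the sequential complex Ruelle--Perron--Frobenius theorem \cite{H3,HK} applies to their perturbations $\cL_j^z$. For $z$ in a disc around $s$, it provides numbers $\la_j(z)\neq0$ and uniformly bounded functions $h_n^{(z)}$, holomorphic in $z$, such that $\inf_n\min h_n^{(s)}>0$ and
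$$
\sup\Big|\frac{\cL_{n-1}^z\cdots\cL_0^z\mathbf 1}{\la_0(z)\cdots\la_{n-1}(z)}-h_n^{(z)}\Big|\to0\qquad\text{as }n\to\infty,
$$
uniformly in $z$. By Cauchy's estimate, $\Re h_n^{(z)}$ is bounded below by a positive constant on a smaller disc which does not depend on $n$. So $\bbE[e^{zS_n}]\neq0$ on that disc for all large $n$.

Take $v\in(0,1)$ with $\sig_n^2\geq vn$ for large $n$, and cover $[0,6/v]$ by finitely many such discs. Then Assumption \ref{Z} holds for all large $n$ with one value of $\del$, and Theorem \ref{Low} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DH} D. Dolgopyat and Y. Hafouta, \emph{A Berry-Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains}, Probab. Theory Related Fields 186 (2023).
\bibitem{H3} Y. Hafouta, \emph{Limit theorems for some time-dependent expanding dynamical systems}, Nonlinearity 33 (2020).
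\bibitem{H} Y. Hafouta, \emph{Non-uniform Berry-Esseen theorems for weakly dependent random variables}, arXiv:2210.07204.
\bibitem{H2} Y. Hafouta, \emph{Non-uniform Edgeworth expansions for weakly dependent random variables and their applications}, arXiv:2511.06414.
\bibitem{HK} Y. Hafouta and Yu. Kifer, \emph{Nonconventional Limit Theorems and Random Dynamics}, World Scientific, 2018.
\bibitem{HB} P. Hall and A. D. Barbour, \emph{Reversing the Berry-Esseen inequality}, Proc. Amer. Math. Soc. 90 (1984).
\bibitem{J} M. Jirak, \emph{Optimal nonuniform Berry-Esseen bound with sharp weak dependence}, arXiv:2612.00524.
\bibitem{Joh} S. G. G. Johnston, \emph{A fast Berry-Esseen theorem under minimal density assumptions}, arXiv:2305.18138.
\bibitem{KS} B. Klartag and S. Sodin, \emph{Variations on the Berry-Esseen theorem}, Theory Probab. Appl. 56 (2012).
\bibitem{LY} T. D. Lee and C. N. Yang, \emph{Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model}, Phys. Rev. 87 (1952).
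\bibitem{MS} M. Michelen and J. Sahasrabudhe, \emph{Central limit theorems and the geometry of polynomials}, arXiv:1908.09020.
\bibitem{NT} P. Nevai and V. Totik, \emph{Weighted polynomial inequalities}, Constr. Approx. 2 (1986).
\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.
\bibitem{Rugh} H. H. Rugh, \emph{Cones and gauges in complex spaces: spectral gaps and complex Perron-Frobenius theory}, Ann. of Math. 171 (2010).
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\end{thebibliography}
\end{document}
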